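# Finite switching and $\mathcal D$-gap error bounds for finite-dimensional subanalytic variational inequalities with fractional memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularity in time of strongly monotone history-dependent variational inequalities in $\mathbb R^n$. The data are subanalytic and satisfy the usual Lipschitz and smallness conditions. The history is generated by finitely many fractional integrals of arbitrary orders in $(0,1]$. First, we construct a quasianalytic field of germs that is stable under subanalytic functions and fractional integration. Then, we show that every one-sided germ of the solution belongs to this field. Consequently, the solution is analytic outside a finite set, and it enters and leaves each subanalytic set only finitely often. Finally, we prove that near-minimizers of the $\mathcal D$-gap function among piecewise polynomials with $N$ free pieces of degree $N$ have error $O(e^{-cN})$, with constants depending on the data.

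**Mathematics Subject Classification (2020).** 47J20, 49J40, 45D05, 32B20

**Keywords.** history-dependent operator, variational inequality, Zeno behavior, fractional integral, gap function, error bound

## 1. Introduction

The $\mathcal D$-gap function of Peng [12] turns a variational inequality into an unconstrained minimization problem. For strongly monotone Lipschitz problems, its square root bounds the distance to the solution [21]. Chen–Tam [2] carried such bounds over to history-dependent variational inequalities, which model quasistatic contact of materials with memory [14]. Tam–Chen [17] treated the hemivariational case. These bounds certify a given approximate trajectory. How small they can be made with finitely many parameters depends on the regularity of the solution in time. In the numerical analysis of such problems, this regularity is usually assumed; see, e.g., [19].

The solution generally loses smoothness when a contact opens, closes, sticks or slips. The basic question is therefore whether these switchings can accumulate, which is called Zeno behavior. It has been excluded for classes of piecewise analytic vector fields by Sussmann [16] (see also Wu [20]), for linear complementarity systems with the P-property by Shen–Pang [13], and for strongly regular differential variational systems by Pang–Shen [11]. Han–Pang [8] treated compliant contact with polygonal friction laws. These works concern systems without memory. Regularity for weakly singular Volterra equations with smooth nonlinearities goes back to Miller–Feldstein [10].

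Contact models often combine fractional memory with laws that are not selections of finitely many analytic functions, such as the Hertz law $r_+^{3/2}$ or the circular Coulomb cone. This combination produces new singularities. For example, with $s=1-\tau$ and $0<\tau<1$,
$$\int_0^s(s-t)^{-1/2}|1-t|^{1/2}\,dt=\sqrt{1-\tau}+\tau\log\frac{1+\sqrt{1-\tau}}{\sqrt\tau}.$$
Thus logarithms occur even before the singular time is reached. The nonlinear laws may then take roots and quotients of them, and the results are integrated again. So the solution need not be subanalytic, and convergent power or Puiseux series cannot describe it.

The aim of this paper is to exclude Zeno behavior in this situation. Theorem 3.10 does so for every finite system of fractional integral equations whose right-hand side is continuous, subanalytic and locally Lipschitz in the state. The orders may be different and irrational. No polyhedrality, constraint qualification or strict complementarity is required. Theorem 3.11 applies this to the problem of [2] in $\mathbb R^n$, with subanalytic data and fractional memory. Theorem 3.13 derives exponentially small $\mathcal D$-gap error bounds without any assumption on the solution.

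Several tools come from other fields. Quasianalyticity on parabolic domains is due to Ilyashenko [9], and fields of germs with expansions in iterated logarithms were built on it by Speissegger [15]. Summation in the logarithmic variable is in the spirit of Écalle [6]. Our weighted $\bar\partial$ estimate follows Carleman's method [1]. The new steps are the stability of a suitable field under fractional integration, and a continuation of the nonsmooth solution to complex time whose failure to be holomorphic is controlled on the real axis.

Section 2 states the problem and reduces it to an integral equation. Section 3 contains the main results, an application to contact, and examples concerning the hypotheses. Section 4 concludes.

## 2. Preliminaries and formulations

Let $\mathbb T=[0,T]$, and let $|\cdot|$ be the Euclidean norm. In estimates, $C$ and $c$ are positive constants that may change from line to line.

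**Definition 2.1.** A *restricted analytic function* equals, on $[-1,1]^k$, a function that is real analytic near this cube, and it is zero elsewhere. A set is (globally) *subanalytic* if it is defined by a first-order formula built from inequalities, polynomials and restricted analytic functions. A map is subanalytic if its graph is. A set or map is *locally subanalytic* if its restriction to every compact box is subanalytic.

Semialgebraic sets and maps are subanalytic, and analytic maps are locally subanalytic. A *term* is a function obtained from coordinates and constants by sums, products, restricted analytic functions, the roots $t\mapsto t_+^{1/q}$ with $q\in\mathbb N$, and $t\mapsto1/t$, where $1/0=0$.

**Lemma 2.2** (see [3,4] for (a) and [5] for (b)).

(a) *For each subanalytic $f:\mathbb R^k\to\mathbb R$ there are finitely many terms such that, on each set defined by prescribing all their signs, $f$ coincides with one of them.*

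(b) *A continuous subanalytic map on a compact set is Hölder continuous.*

We also use classical forms of the Phragmén–Lindelöf principle.

**Lemma 2.3** (see [18, Chapter V]). *Let $f$ be holomorphic on an open set $D\subset\mathbb C$ and continuous on $\overline D$.*

(a) *If $D$ is a sector of opening greater than $\pi/\sigma$, where $\sigma>0$, and $|f(\ell)|\le Ce^{-c|\ell|^\sigma}$, then $f=0$.*

(b) *If $D$ lies in a quadrant, $|f(\ell)|\le Ce^{C|\ell|}$, and $f$ is bounded on $\partial D$, then $f$ is bounded.*

(c) *If $D$ lies in a half-plane and $f$ is bounded, then $\sup_D|f|\le\sup_{\partial D}|f|$.*

Fix $\alpha_1,\dots,\alpha_m\in(0,1]$ and put $\alpha=\min_j\alpha_j$. For a bounded measurable $z:\mathbb T\to\mathbb R^n$, the *history* $\mathcal Hz=x$ is the continuous solution of
$$x_j(s)=\int_0^s(s-t)^{\alpha_j-1}B_j(t,x(t),z(t))\,dt,\qquad j=1,\dots,m.\tag{2.1}$$
This form includes ordinary and fractional integrals of $z$, exponential and Mittag-Leffler relaxation, and nonlinear internal variables.

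**Problem 2.4.** Find $z\in C(\mathbb T;P)$ such that, with $x=\mathcal Hz$,
$$\langle A(s,x(s),z(s)),v-z(s)\rangle+\Psi(s,x(s),z(s),v)-\Psi(s,x(s),z(s),z(s))\ge0$$
for all $v\in P$ and $s\in\mathbb T$.

This is the inequality of [2, Problem 2.4], with the three histories collected in $x$ and the load included in $A$. We impose the following hypotheses.

$\mathfrak a(A)$: $A:\mathbb T\times\mathbb R^m\times\mathbb R^n\to\mathbb R^n$ is continuous, $L$-Lipschitz in $(x,z)$, and strongly monotone in $z$ with constant $m_A$.

$\mathfrak a(\mathcal H)$: $B:\mathbb T\times\mathbb R^m\times\mathbb R^n\to\mathbb R^m$ is continuous and $L$-Lipschitz in $(x,z)$.

$\mathfrak a(\Psi)$: $\Psi:\mathbb T\times\mathbb R^m\times\mathbb R^n\times\mathbb R^n\to\mathbb R$ is continuous, convex in its last argument, and
$$\begin{aligned}&\Psi(s,x_1,w_1,v_2)-\Psi(s,x_1,w_1,v_1)+\Psi(s,x_2,w_2,v_1)-\Psi(s,x_2,w_2,v_2)\\&\qquad\le\big(c_\Psi|w_1-w_2|+L|x_1-x_2|\big)|v_1-v_2|.\end{aligned}$$

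$\mathfrak a(P)$: $P\subset\mathbb R^n$ is nonempty, closed and convex.

$\mathfrak a(0)$: $m_A>c_\Psi\ge0$.

$\mathfrak a(\mathrm{sub})$: $A$, $B$, $\Psi$ and $P$ are locally subanalytic.

The following reduction is standard; compare [14].

**Theorem 2.5.** *Under these hypotheses, the inequality of Problem 2.4 with frozen $(s,x)$ has a unique solution $S(s,x)\in P$. The map $S$ is continuous, locally subanalytic, and Lipschitz in $x$ uniformly in $s$. Problem 2.4 has the unique solution $z^*(s)=S(s,x^*(s))$, where $x^*$ solves*
$$x_j(s)=\int_0^s(s-t)^{\alpha_j-1}F_j(t,x(t))\,dt,\qquad j=1,\dots,m,\tag{2.2}$$
*with $F(s,x)=B(s,x,S(s,x))$.*

*Proof.* Freeze also the third argument $w$ of $\Psi$. The resulting strongly monotone inequality has a unique solution, which is $(c_\Psi/m_A)$-Lipschitz in $w$. Its fixed point is $S(s,x)$. Adding the inequalities for $x_1$ and $x_2$ gives
$$(m_A-c_\Psi)|S(s,x_1)-S(s,x_2)|\le2L|x_1-x_2|.$$
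Testing with a fixed point of $P$ shows that $S$ is locally bounded. Its graph is closed, so it is continuous. By convexity, it suffices to test with $|v-z|\le1$. Hence $S$ is locally subanalytic.

In the norm $\sup_se^{-\Lambda s}|x(s)|$, the $j$-th integral operator has norm at most $\Gamma(\alpha_j)\Lambda^{-\alpha_j}$. For large $\Lambda$, the contraction principle therefore solves (2.1) and (2.2). □

The same argument shows that a perturbation of $B$ or $F$ of size $\delta$ changes the solution by at most $C\delta$ in the supremum norm.

## 3. Main results

Near a time $t_0$ we write $s=t_0\pm\tau$ and $\tau=e^{-\ell}$. We first construct the coefficients, which are functions of $\ell$, and then a field of germs having expansions in powers of $\tau$ with these coefficients. Next we show that the solution lies in this field. The switching theorem and the error bounds follow.

For $0<\varepsilon<1/10$ and $R\ge4$, let
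$$\Sigma_{\varepsilon,R}=\{R+te^{\mathrm i\vartheta}:\ t\ge0,\ -5\pi/6+\varepsilon\le\vartheta\le\pi/3-\varepsilon\}.$$
Put $\theta_+=1$ and $\theta_-=e^{-2\pi\mathrm i/3}$. The complement of $\Sigma_{\varepsilon,R}$ is a translate of an open convex cone containing $-\theta_\pm$. Hence, for $\ell\in\Sigma_{\varepsilon,R}$ and $u\ge0$,
$$\ell+u\theta_\pm\in\Sigma_{\varepsilon,R},\qquad|\ell+u\theta_\pm|\ge c(|\ell|+u).\tag{3.1}$$
Moreover, the disc of radius $c|\ell|$ about $\ell\in\Sigma_{\varepsilon,2R}$ lies in $\Sigma_{\varepsilon/2,R}$.

A statement holds *on sectors* if, for every $\varepsilon$, it holds on some $\Sigma_{\varepsilon,R}$. A *monomial* is a finite product $\mathfrak m=\ell^{b_0}(\log\ell)^{b_1}(\log\log\ell)^{b_2}\cdots$ with rational exponents.

**Definition 3.1.** Let $\mathcal F_0=\mathbb C$. A germ $f$ at infinity belongs to $\mathcal F_{r+1}$ if there are $q\in\mathbb N$, $b\in q^{-1}\mathbb Z$ and germs
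$$f_k(\ell)=\ell^{\,b-k/q}M_k(\log\ell),\qquad M_k\in\mathcal F_r,\quad k\ge0,$$
with the following property. For every $\varepsilon$ there are $R$ and $C$ such that $f$ and all $f_k$ extend holomorphically to $\Sigma_{\varepsilon,R}$ and satisfy there
$$|f_k|+\Big|f-\sum_{j<k}f_j\Big|\le C^{k+1}k^{k/q}|\ell|^{\,b+\varepsilon-(1-\varepsilon)k/q},\qquad k\ge0.\tag{3.2}$$
Here $0^0=1$. These classes increase with $r$, and $\mathcal F$ denotes their union.

**Lemma 3.2.** *The class $\mathcal F$ is a ring containing the monomials, and it has the following properties.*

(i) *If $0\ne f\in\mathcal F$, then $f=a\,\mathfrak m\,(1+o(1))$ on sectors, for some $a\in\mathbb C\setminus\{0\}$ and some monomial $\mathfrak m$.*

(ii) *If $f\in\mathcal F^d$ tends to $0$ and $\Phi$ is holomorphic near $0\in\mathbb C^d$, then $\Phi(f)\in\mathcal F$.*

(iii) *If $f\in\mathcal F$, $\theta\in\{\theta_+,\theta_-\}$ and $\int_0^\infty|\chi(u)|e^{cu}du<\infty$ for some $c>0$, then $\int_0^\infty\chi(u)f(\ell+u\theta)\,du\in\mathcal F$.*

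(iv) *For $f\in\mathcal F$ and $a\in\mathbb R$, the equation $y'+ay=f$ has a solution in $\mathcal F$.*

*Proof.* We show by induction that $\mathcal F_r$ is a ring closed under differentiation, that it satisfies (i)–(iii), and that its elements have primitives in $\mathcal F_{r+1}$. This gives (iv), because for $a\ne0$ we may take
$$y(\ell)=-\theta\int_0^\infty e^{a\theta u}f(\ell+u\theta)\,du,\qquad a\operatorname{Re}\theta<0.\tag{3.3}$$
The case $r=0$ is clear. Assume the assertions for $\mathcal F_r$, and consider $\mathcal F_{r+1}$.

*Ring operations.* Since $\varepsilon$ is arbitrary, (3.2) is preserved if we replace $q$ by a multiple, or insert or delete finitely many initial zero terms. Each single term $\ell^bM(\log\ell)$ satisfies (3.2), by (i) for $M$. Sums are now immediate. For products, the $k$-th remainder of $fg$ is
$$\Big(f-\sum_{j<k}f_j\Big)g+\sum_{j<k}f_j\Big(g-\sum_{\nu<k-j}g_\nu\Big),$$
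and $j^j(k-j)^{k-j}\le k^k$ gives the required bounds. Closure under differentiation follows from Cauchy's estimate on discs of radius $c|\ell|$.

*Property (i).* If all $M_k$ vanish, take $k\approx c|\ell|^{1-\varepsilon}$ in (3.2). This gives $|f|\le C\exp(-c|\ell|^{1-\varepsilon})$. For small $\varepsilon$, the opening $7\pi/6-2\varepsilon$ exceeds $\pi/(1-\varepsilon)$, so $f=0$ by Lemma 2.3(a). Otherwise $f$ is asymptotic to its first nonzero term, and we apply (i) to the corresponding $M_k$.

*Property (ii).* We may take $b=0$ and a common $q$ for the components of $f$. Then $M_0\to0$. Put $\omega=|\ell|^{-(1-\varepsilon)/q}$. By (3.2) with a smaller $\varepsilon$, the $j$-th term and remainder of $f$ are at most $(C\omega j^{1/q})^j$ for $j\ge1$.

Let $g_j$ be the coefficient of $\zeta^j$ in the formal series $\Phi(\sum f_\nu\zeta^\nu)$. By induction, $g_j$ is $\ell^{-j/q}$ times an element of $\mathcal F_r$ evaluated at $\log\ell$. For $k\ge1$ set
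$$Q(\zeta)=\sum_{j<k}f_j\zeta^j+\zeta^k\Big(f-\sum_{j<k}f_j\Big),\qquad\rho=\frac{c}{\omega k^{1/q}}.$$
For small $c$ and large $R$, both independent of $k$, the function $\Phi(Q(\zeta))$ is holomorphic and uniformly bounded on $|\zeta|\le\rho$. Hence $|g_j|\le C\rho^{-j}$ for $j<k$. Taking $k=j+1$ gives the required bound for $g_j$.

If $\rho\ge2$, then $Q(1)=f$ and Cauchy's estimates give $|\Phi(f)-\sum_{j<k}g_j|\le C\rho^{-k}$. If $\rho<2$, the triangle inequality bounds this remainder by $C(k+1)(2/\rho)^k$. Both bounds imply (3.2).

*Property (iii).* The moments $\chi_\nu=\int_0^\infty\chi(u)u^\nu du$, and those of $|\chi|$, are at most $C^{\nu+1}\nu!$ in modulus. Take as $k$-th term
$$\sum_{j+q\nu=k}\chi_\nu\theta^\nu f_j^{(\nu)}/\nu!.$$
It has the required form. Cauchy's estimate gives
$$|f_j^{(\nu)}|/\nu!\le C^{j+\nu+1}j^{j/q}|\ell|^{\,b+\varepsilon-(1-\varepsilon)j/q-\nu}.\tag{3.4}$$
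Since $\nu!\,j^{j/q}\le k^{k/q}$, this term satisfies (3.2).

For the remainder, use (3.2) at $\ell+u\theta$. Then replace each $f_j(\ell+u\theta)$, $j<k$, by its Taylor polynomial in $u$ of degree less than $\nu_j=\lceil(k-j)/q\rceil$. By (3.1) and (3.4), the total error is at most
$$C^{k+1}(1+u)^{|b|+1}\Big(k^{k/q}+\sum_{j<k}j^{j/q}u^{\nu_j}\Big)|\ell|^{\,b+\varepsilon-(1-\varepsilon)k/q}.$$
Integration against $|\chi|$ gives (3.2).

*Primitives.* A term $\ell^{a-1}M(\log\ell)$ has the primitive $\ell^ay(\log\ell)$, where $y'+ay=M$. By induction and (3.3), it can be chosen in $\mathcal F_{r+2}$. After subtracting finitely many terms from $f$, we may assume $b\le-2$. Now apply $f\mapsto-\int_0^\infty f(\ell+u)\,du$ to all terms and remainders. The new terms are the primitives that vanish at infinity, so they have the required form by (3.3). By (3.1), the bound (3.2) holds with $b+1$ in place of $b$. □

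From now on, $\ell=\xi+\mathrm i\eta$ and $\tau=e^{-\ell}$, so that $|\tau|=e^{-\xi}$. We write $\tau^\beta=e^{-\beta\ell}$. Let
$$\Omega_R=\{\xi>R,\ |\eta|<\xi^2\},\qquad\Omega_R^-=\Omega_R\cap\{\eta\le0\}.$$
Estimates "in $\Omega$" or "in $\Omega^-$" are uniform as $\xi\to\infty$. There, every power of $|\ell|$ is $O(|\tau|^{-\delta})$ for each $\delta>0$. A function on the real axis is *flat* if it is $O(\tau^N)$ for every $N$.

For $R\ge8$ we also put
$$\phi(\ell)=\ell-\ell^{2/3}-R,\qquad D_R=\{\xi>0,\ \operatorname{Re}\phi>0\}.$$
Since $\operatorname{Re}\ell^{2/3}\ge\max\{\xi^{2/3},|\ell|^{2/3}/2\}$ for $\xi>0$, we have
$$\overline{D_R}\subset\Omega_R,\qquad\operatorname{Re}\phi(\xi+\mathrm i\eta)\le\phi(\xi)\le\xi.\tag{3.5}$$

**Definition 3.3.** Let $\mathcal E$ be the ring of finite sums $\sum\tau^\beta M_\beta(\ell)$ with $\beta\in\mathbb R$ and $M_\beta\in\mathcal F$. The class $\mathcal K$ consists of the germs $f$ that are holomorphic on some $\Omega_R$, are real on the real axis, and admit for every $N$ an element $p\in\mathcal E$ with $f-p=O(|\tau|^N)$ in $\Omega^-$.

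Clearly $\mathcal K$ is a ring. It contains all $\tau^\beta\mathfrak m$ and all real convergent power series in $\tau$.

**Lemma 3.4.**

(i) *If $0\ne f\in\mathcal K$, then $f=a\tau^\beta\mathfrak m\,(1+o(1))$ in $\Omega$, with $a\in\mathbb R\setminus\{0\}$. In particular, flat elements vanish, and a bound $O(\tau^N)$ or a finite limit on the real axis holds in $\Omega$.*

(ii) *Let $f$ be holomorphic on some $\Omega_R$ and real on the real axis. If for every $N$ it is within $O(|\tau|^N)$ of an element of $\mathcal K$ in $\Omega$, then $f\in\mathcal K$.*

(iii) *If $f\in\mathcal K^d$ tends to $0$ and $\Phi$ is real analytic near $0$, then $\Phi(f)\in\mathcal K$. Moreover, $\mathcal K$ is a field containing the positive roots of its positive elements.*

*Proof.* (i) Suppose that an approximant of some order $N$ has a nonzero term with $\beta<N$. Its lowest term and Lemma 3.2(i) give the asymptotics in $\Omega^-$. The constant is real because $f$ is real on the axis, and reflection gives the asymptotics in $\Omega$.

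Otherwise $f=O(|\tau|^N)$ in $\Omega$ for all $N$. Fix a large $R$. By (3.5), $e^{N\phi}f$ is bounded on $D_R$. Lemma 2.3(c) gives $|f|\le e^{-N\operatorname{Re}\phi}\sup_{D_R}|f|$ for all $N$, so $f=0$.

(ii) This is immediate from the definition.

(iii) An approximant of order $N>0$ has the form $M_0+p_+$, where $M_0\to0$ and $p_+$ has only positive exponents. Taylor's formula at $M_0$ and Lemma 3.2(ii) give $\Phi(f)\in\mathcal K$. For inverses and roots, write $f=a\tau^\beta\mathfrak m(1+e)$, where $e\in\mathcal K$ tends to $0$. □

We turn to integration. Let $\kappa(\zeta)$ be $(1-\zeta)^{\sigma-1}$ or $(1+\zeta)^{\sigma-1}$, with $0<\sigma\le1$ and $|\zeta|\le1$. Define
$$(J^-f)(\ell)=\int_R^\ell\kappa(e^{v-\ell})f(v)\,dv,\qquad(J^+f)(\ell)=\int_\ell^{+\infty}\kappa(e^{\ell-v})f(v)\,dv.$$
Each path consists of a part of the real axis and the vertical segment between $\xi$ and $\ell$. Changing $R$, or changing $f$ on a bounded real interval, changes the germ $J^-f$ by a convergent power series in $\tau$. We extend germs by zero where necessary.

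**Lemma 3.5.** *Let $f$ be a Borel function with $|f|\le C|\tau|^\gamma$, and let $\gamma>\gamma'>0$.*

(i) *We have $J^+f=O(|\tau|^{\gamma'})$ and $J^-f=Q(\tau)+O(|\tau|^{\gamma'})$ for a polynomial $Q$, which is real if $f$ is real on the axis. This holds on the real axis, in $\Omega^-$, or in $\Omega$, according to where $f$ is given.*

(ii) *If $f\in\mathcal K$, then $J^\pm f\in\mathcal K$.*

*Proof.* (i) We may assume that $\gamma$ is not an integer. The function $\kappa(e^{\mathrm it})$ is periodic and locally integrable, so the vertical segment contributes $O(\xi^2e^{-\gamma\xi})$. The bound $|\kappa(\zeta)|\le(1-|\zeta|)^{\sigma-1}$ then settles $J^+$.

For $J^-$, write $\kappa=\sum_{j<\gamma}a_j\zeta^j+\kappa_*$, where $|\kappa_*(\zeta)|\le C|\zeta|^{\lceil\gamma\rceil}(1-|\zeta|)^{\sigma-1}$. On the horizontal part of the path, $\kappa_*$ contributes $O(|\tau|^\gamma)$. The $j$-th power contributes
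$$a_j\tau^j\int_R^\infty e^{jv}f(v)\,dv+O(|\tau|^\gamma).$$

(ii) If $\kappa(\zeta)$ is replaced by $\kappa(\rho\zeta)$ with $\rho<1$, the integrands are holomorphic near the paths. Letting $\rho\to1$ shows that $J^\pm f$ is holomorphic, and it justifies the contour deformations below. By (i), it remains to expand $J^\pm(\tau^\beta M)$ in $\Omega^-$ for $\beta>0$ and $M\in\mathcal F$, with $R$ large.

Moving the path to a horizontal ray gives
$$J^+(\tau^\beta M)=\tau^\beta\int_0^\infty\kappa(e^{-u})e^{-\beta u}M(\ell+u)\,du,$$
which belongs to $\mathcal E$ by Lemma 3.2(iii).

For $J^-$, write $\kappa=\sum_{j\le\beta}a_j\zeta^j+\kappa_*$. The $j$-th power contributes a linear combination of $\tau^j$ and $\tau^\beta y$, where $y\in\mathcal F$ solves $y'+(j-\beta)y=M$. The integrand containing $\kappa_*$ decays exponentially in the direction $\theta_-$. By (3.1), we may translate the path to infinity in this direction. The integral becomes
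$$\int_R^{R+\infty\theta_-}\kappa_*(\tau e^v)e^{-\beta v}M(v)\,dv-\tau^\beta\theta_-\int_0^\infty\kappa_*(e^{u\theta_-})e^{-\beta u\theta_-}M(\ell+u\theta_-)\,du.$$
The first expression is a convergent power series in $\tau$. The second belongs to $\mathcal E$ by Lemma 3.2(iii). □

Next we describe subanalytic functions near a curve that can be approximated from $\mathcal K$.

**Definition 3.6.** A germ $y(\xi)\in\mathbb R^d$ is *approximable* if, for every $N$, there is $p\in\mathcal K^d$ with $y-p=O(\tau^{N+1})$ on the real axis. Such $p$ and $N$ define the *tubes*
$$\{(\ell,u)\in\Omega_R\times\mathbb C^d:\ |u-p(\ell)|<|\tau|^N\}.$$
The ring $\mathcal O(y)$ consists of the functions $g(\ell,u)$ that are holomorphic on some tube, are bounded there by a power of $|\tau|^{-1}$, and satisfy $\partial_u^\nu g(\cdot,p)\in\mathcal K$ for all multi-indices $\nu$. Functions that agree on a tube are identified. We call $y$ *generic* if $g(\cdot,y)$ is flat only for $g=0$.

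By Lemma 3.4(i), a tube with larger $N$ lies in a given tube once $R$ is large. We say "on thin tubes" for all large $N$, with $R$ large depending on $N$ and $p$.

The definition does not depend on the centre. Indeed, if $\tilde p\in\mathcal K^d$ and $\tilde p-p=O(\tau^{N+1})$, then Taylor's formula, Cauchy's estimates and Lemma 3.4(ii) give $\partial_u^\nu g(\cdot,\tilde p)\in\mathcal K$. The ring $\mathcal O(y)$ is closed under $\partial_u$. By the chain rule and Lemma 3.4(iii), it is closed under real analytic functions of elements that tend uniformly to $0$.

Cauchy's estimates also show that $g(\ell,u)-g(\ell,p(\ell))$ is smaller than any prescribed power of $|\tau|$ on thin tubes. With Lemma 3.4(i), this gives a dichotomy for $g\in\mathcal O(y)$:

(D1) If $g(\cdot,y)$ is flat, then for each $k$ we have $g=O(|\tau|^k)$ on thin tubes.

(D2) Otherwise, $g=b(\ell)(1+O(|\tau|))$ on thin tubes, for some $0\ne b\in\mathcal K$.

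In particular, if $g(\cdot,y)$ is bounded, then $g$ is bounded on thin tubes.

**Lemma 3.7.** *Let $y$ be generic, let $g\in\mathcal O(y)^k$, and let $f:\mathbb R^k\to\mathbb R$ be subanalytic. Then $f(g)$ agrees with an element of $\mathcal O(y)$ at the real points of a tube. In particular, taking $d=0$, the field $\mathcal K$ is closed under subanalytic functions.*

*Proof.* Every nonzero element of $\mathcal O(y)$ satisfies (D2). Hence it has constant sign at the real points of a tube. Its inverse and the roots of its positive part are represented in $\mathcal O(y)$, by Lemma 3.4(iii).

Consider a restricted analytic function of elements $h_1,\dots,h_l$. The signs of all $1-h_j^2$ are constant. If one is negative, the value is zero. Otherwise $h$ tends uniformly on a tube to a point of $[-1,1]^l$, and we substitute $h$ into the analytic extension near this point.

By induction, every term evaluated at $g$ is represented in $\mathcal O(y)$ and has constant sign. Lemma 2.2(a) completes the proof. □

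**Lemma 3.8.** *Let $y$ be approximable in $\mathbb R^d$. There are a projection $\pi$ onto some of the coordinates, possibly none, and $\Phi\in\mathcal O(\pi y)^d$ such that $\pi y$ is generic, $\partial_u\Phi$ is bounded on a tube, and $y-\Phi(\cdot,\pi y)$ is flat.*

*Proof.* We use induction on $d$. If $y$ is generic, as it is for $d=0$, take the identity. Otherwise some $g\ne0$ is flat along $y$.

Not all $u$-derivatives of $g$ are flat along $y$. If they were, Taylor's formula at $y(\xi)$ and Cauchy's estimates would make every $\partial_u^\nu g(\cdot,p)$ flat. These germs would vanish by Lemma 3.4(i), and so would $g$. Replacing $g$ by a derivative, we may therefore assume that $g$ is flat along $y$ and some first derivative is not.

Apply (D2) to the nonflat first derivatives, and divide $g$ by a factor $b$ with the largest leading term. After renumbering, $\partial_ug$ is bounded and $\partial_{u_d}g=1+O(|\tau|)$ on thin tubes.

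Write $u=(u',u_d)$. Choose $N$ large and $p$ with $y-p=O(\tau^{N+2})$. Then $g(\cdot,p)=O(|\tau|^{N+2})$ on the axis, hence in $\Omega$. For $|u'-p'|<|\tau|^{N+1}$, the map
$$u_d\mapsto u_d-g(\ell,u',u_d)$$
is a contraction of the disc $|u_d-p_d|\le|\tau|^N/2$, with constant $O(|\tau|)$. Its fixed point $\varphi(\ell,u')$ is holomorphic and has bounded $u'$-derivative. Moreover, $|y_d-\varphi(\cdot,y')|\le2|g(\cdot,y)|$ is flat.

At $u'=p'$, the iterates starting from $p_d$ lie in $\mathcal K$ and gain a factor $O(|\tau|)$ at each step. Thus $\varphi(\cdot,p')\in\mathcal K$ by Lemma 3.4(ii). Implicit differentiation gives the same for all derivatives, so $\varphi\in\mathcal O(y')$.

Apply the induction hypothesis to $y'$. The resulting map sends thin tubes into the domain of $\varphi$. Its composition with $u'\mapsto(u',\varphi(\ell,u'))$ is the required $\Phi$. □

The last tool is a unique continuation property. Put $w(\eta)=|1-e^{\mathrm i\eta}|^{\alpha-1}$ and $\bar\partial=\frac12(\partial_\xi+\mathrm i\partial_\eta)$.

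**Lemma 3.9.** *Let $U:\Omega_{R_0}\to\mathbb C^m$ be bounded, continuous, and flat on the real axis. Suppose that its distributional derivative $\bar\partial U$ is a function satisfying*
$$|\bar\partial U(\xi+\mathrm i\eta)|\le Ce^{-\alpha\xi}w(\eta)\,|U(\xi)|\quad\text{a.e.}\tag{3.6}$$
*Then $U(\xi)=0$ for all large real $\xi$.*

*Proof.* Let $\beta_N$ be the supremum of $e^{N\phi(\xi)}|U(\xi)|$ over the real points of $D_R$. It is finite by flatness. Define the area integral
$$V(\ell)=\frac1\pi\iint_{D_R}\frac{e^{N\phi(v)}\bar\partial U(v)}{\ell-v}\,d\xi'd\eta',\qquad v=\xi'+\mathrm i\eta'.$$
By (3.5) and (3.6),
$$|V(\ell)|\le C\beta_N\iint_{\Omega_R}\frac{e^{-\alpha\xi'}w(\eta')}{|\ell-v|}\,d\xi'd\eta'.$$
In the last integral, the region $|\ell-v|\ge1$ contributes at most $C\int_R^\infty t^2e^{-\alpha t}dt$. In the remaining region, integration in $\xi'$ leaves a logarithmic singularity in $\eta'$. Since $w$ is periodic and locally in $L^q$ for some $q>1$, this region contributes $O(e^{-\alpha R})$. The same estimate on small discs shows that $V$ is continuous. Fix $R$, independently of $N$, so large that $|V|\le\beta_N/4$.

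The function $e^{N\phi}U-V$ is holomorphic on $D_R$ by Weyl's lemma. It is $O(e^{N|\ell|})$ and is bounded on the real axis. On $\partial D_R$ its norm is at most $\sup|U|+\beta_N/4$. Lemma 2.3(b), applied to the two halves of $D_R$, shows that it is bounded. Lemma 2.3(c) then gives
$$\beta_N\le\sup|U|+\beta_N/2.$$
Thus $|U(\xi)|\le2e^{-N\phi(\xi)}\sup|U|$ for real $\xi\in D_R$. Let $N\to\infty$. □

We can now prove the central result.

**Theorem 3.10.** *Let $\alpha_1,\dots,\alpha_m\in(0,1]$. Let $F:\mathbb T\times\mathbb R^m\to\mathbb R^m$ be continuous, locally subanalytic, and locally Lipschitz in $x$ uniformly in $s$. Let $x$ be a continuous solution of (2.2) on $\mathbb T$. Then:*

(a) *For every $t_0\in\mathbb T$, each of the germs $\xi\mapsto x(t_0\pm e^{-\xi})$ that is defined belongs to $\mathcal K^m$.*

(b) *The solution is real analytic outside a finite set. For each locally subanalytic $Z\subset\mathbb T\times\mathbb R^m$, the set $\{s:(s,x(s))\in Z\}$ is a finite union of points and intervals.*

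*Proof.* Compose $F$ with the projection onto a box containing the range of $x$. We may thus assume that $F$ is bounded, subanalytic and Lipschitz in $x$.

*Step 1: the local equation.* Fix $t_0$ and a sign. Put $y(\xi)=x(t_0\pm e^{-\xi})$ and $\tilde F(\tau,u)=F(t_0\pm\tau,u)$. The substitution $t=t_0\pm e^{-v}$ turns (2.2) into
$$y=a+I\tilde F(\tau,y),\qquad(If)(\ell)=\int_{v_0}^\ell K(\ell,v)f(v)\,dv,\tag{3.7}$$
on the real axis. The matrix $K$ is diagonal. On the left of $t_0$,
$$v_0=R,\qquad K_{jj}=e^{-\alpha_jv}(1-e^{v-\ell})^{\alpha_j-1},\qquad(If)_j=J^-(\tau^{\alpha_j}f_j).$$
On the right of $t_0$,
$$v_0=+\infty,\qquad K_{jj}=-e^{(1-\alpha_j)\ell-v}(1-e^{\ell-v})^{\alpha_j-1},\qquad(If)_j=\tau^{\alpha_j-1}J^+(\tau f_j).$$

On the left, $a$ is the integral over $[0,t_0-e^{-R}]$. It is a convergent power series in $\tau$, so $a\in\mathcal K^m$. We prove below that $a\in\mathcal K^m$ implies $y\in\mathcal K^m$, on either side. This settles the left side.

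It then settles the right side as well. For $t_0=0$ we have $a=0$. For $t_0>0$, the left germ $f$ of $F(\cdot,x)$ lies in $\mathcal K^m$ by Lemma 3.7, and
$$a_j=\int_0^{t_0}(\tau+\sigma)^{\alpha_j-1}F_j(t_0-\sigma,x(t_0-\sigma))\,d\sigma.$$
Split this integral at $\sigma=\tau$. Up to a convergent power series, it equals $J^-(\tau^{\alpha_j}f_j)+\tau^{\alpha_j-1}J^+(\tau f_j)$, with $\kappa(\zeta)=(1+\zeta)^{\alpha_j-1}$. Hence $a\in\mathcal K^m$ by Lemma 3.5.

On both sides, Lemma 3.5 shows that $I$ maps bounded elements of $\mathcal K^m$ into $\mathcal K^m$. It also gives, for $\gamma\ge0$,
$$f=O(|\tau|^\gamma)\quad\Longrightarrow\quad If=Q(\tau)+O(|\tau|^{\gamma+\alpha/2}),\tag{3.8}$$
where $Q$ is a polynomial.

*Step 2: an analytic equation with a flat defect.* Suppose that $y-p=O(\tau^\gamma)$ with $p\in\mathcal K^m$. This holds for $p=0$ and $\gamma=0$. Lemma 3.7 gives $\tilde F(\tau,p)\in\mathcal K^m$. The Lipschitz condition and (3.8) give
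$$y=a+I\tilde F(\tau,p)+Q(\tau)+O(\tau^{\gamma+\alpha/2}).$$
By iteration, $y$ is approximable.

Take $\pi$ and $\Phi$ from Lemma 3.8, and put $h(\ell,u)=u-\Phi(\ell,\pi u)$. By Lemma 3.7, there is $G\in\mathcal O(y)^m$ that equals $\tilde F(\tau,\Phi(\ell,\pi u))$ at real points. Since $\tilde F$ is Lipschitz, $\partial_uG$ is bounded along $y$. By (D1) and (D2), the functions $G$, $h$, $\partial_uG$ and $\partial_uh$ are bounded on thin tubes. Moreover, $h(\cdot,y)$ is flat, and the defect
$$\Delta(\xi)=\tilde F(e^{-\xi},y(\xi))-G(\xi,y(\xi))$$
satisfies
$$|\Delta(\xi)|\le C|h(\xi,y(\xi))|.\tag{3.9}$$

*Step 3: continuation to complex time.* Fix a thin tube with centre $p$ and exponent $N$. For each large $\xi$, consider the equation
$$Y(\ell)=a(\ell)+\int_{v_0}^\xi K(\ell,v)\tilde F(e^{-v},y(v))\,dv+\int_\xi^\ell K(\ell,v)G(v,Y(v))\,dv\tag{3.10}$$
on the vertical segment $\ell=\xi+\mathrm i\eta$, $|\eta|<\xi^2$. It uses the true history on the real axis and the analytic law $G$ on the segment.

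Let $Y_1$ be the right-hand side with $p$ in place of $Y$. On the axis, $\tilde F(\tau,y)-G(\cdot,p)=O(\tau^{N+1})$. Extend this difference by zero off the axis and apply (3.8). We obtain
$$Y_1-p=\big[a+IG(\cdot,p)+Q(\tau)-p\big]+O(|\tau|^{N+1})\quad\text{in }\Omega.$$
The bracket belongs to $\mathcal K^m$. It is $O(\tau^{N+1})$ on the axis, because $Y_1=y$ there. By Lemma 3.4(i), $Y_1-p=O(|\tau|^{N+1})$ in $\Omega$.

On the segment,
$$|K(\xi+\mathrm i\eta,\xi+\mathrm it)|\le Ce^{-\alpha\xi}w(\eta-t).\tag{3.11}$$
So the right-hand side of (3.10) has Lipschitz constant $O(\xi^2e^{-\alpha\xi})$ with respect to $Y$ in the supremum norm. For large $\xi$, it maps the ball of continuous functions with $|Y-p|\le e^{-N\xi}/2$ into the ball of half that radius. We obtain a solution $Y$ inside the tube, and $Y(\xi)=y(\xi)$.

*Step 4: the estimate for $\bar\partial Y$.* For $\rho<1$, define $K_\rho$ by replacing $1-e^{\pm(v-\ell)}$ with $1-\rho e^{\pm(v-\ell)}$. The bound (3.11) holds uniformly in $\rho$. Also, $K_\rho\to K$ in $L^1$ along the paths, uniformly for $\xi$ in a compact interval. On such an interval and for $\rho$ near $1$, equation (3.10) with $K_\rho$ therefore has a solution $Y_\rho$ in the same ball, and $Y_\rho\to Y$ uniformly.

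The regularized Volterra equation has $C^1$ data in $\eta$ and in the parameter $\xi$. Thus $Y_\rho$ is $C^1$, and $Y$ is continuous. For a $C^1$ function $\Lambda(\ell,v)$ that is holomorphic in $\ell$, differentiation along vertical segments gives
$$\bar\partial\int_\xi^\ell\Lambda(\ell,v)\,dv=-\tfrac12\Lambda(\ell,\xi)+\int_\xi^\ell\bar\partial_v\Lambda(\ell,v)\,dv.$$
Hence, with $\Delta_\rho(\xi)=\tilde F(e^{-\xi},y(\xi))-G(\xi,Y_\rho(\xi))$,
$$\bar\partial Y_\rho(\ell)=\tfrac12K_\rho(\ell,\xi)\Delta_\rho(\xi)+\int_\xi^\ell K_\rho(\ell,v)\,\partial_uG(v,Y_\rho(v))\,\bar\partial Y_\rho(v)\,dv.$$

The triangle inequality gives $\min\{w(t),w(\eta-t)\}\le2w(\eta)$. Consequently,
$$\Big|\int_0^\eta w(\eta-t)w(t)\,dt\Big|\le C\xi^2w(\eta).$$
So the last integral operator has norm $O(\xi^2e^{-\alpha\xi})$ in the weighted norm $\sup|\cdot|/w$, on every compact subsegment containing $\xi$. For large $\xi$ it can be absorbed, and $|\bar\partial Y_\rho|\le Ce^{-\alpha\xi}w(\eta)|\Delta_\rho(\xi)|$. The same bound holds for $\bar\partial[h(\ell,Y_\rho)]$, since $h$ is holomorphic with bounded $u$-derivative.

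Put $U(\ell)=h(\ell,Y(\ell))$. Letting $\rho\to1$ in the sense of distributions and using (3.9), we get
$$|\bar\partial Y|+|\bar\partial U|\le Ce^{-\alpha\xi}w(\eta)|\Delta(\xi)|\le Ce^{-\alpha\xi}w(\eta)|U(\xi)|.\tag{3.12}$$

*Step 5: conclusion.* The function $U$ is bounded, continuous, and flat on the axis. By Lemma 3.9, it vanishes there for large $\xi$. Then (3.12) shows that $Y$ is holomorphic.

Thus, for every large $N$, the germ $y$ has a holomorphic extension within $|\tau|^N$ of an element of $\mathcal K^m$ in $\Omega$. These extensions coincide by the identity theorem. Lemma 3.4(ii) gives $y\in\mathcal K^m$, which proves (a).

By Lemma 3.7, each one-sided germ of $s\mapsto\mathbf 1_Z(s,x(s))$ lies in $\mathcal K$. It is analytic and takes values in $\{0,1\}$, so it is constant. Compactness of $\mathbb T$ now gives (b). □

**Theorem 3.11.** *Assume the hypotheses of Theorem 2.5. Let $z^*$ solve Problem 2.4 and let $x^*=\mathcal Hz^*$.*

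(a) *For any finite family of locally subanalytic subsets of $\mathbb T\times\mathbb R^m\times\mathbb R^n$, there is a partition $0=s_0<\dots<s_k=T$ with the following property. On each $(s_{j-1},s_j)$, the curve $(s,x^*(s),z^*(s))$ is real analytic, and it lies entirely inside or entirely outside each set of the family.*

(b) *If $f$ is a locally subanalytic function, then every one-sided germ of $f(s,x^*(s),z^*(s))$ belongs to $\mathcal K$. Thus, as $\tau=|s-t_0|\to0$, it is identically zero or asymptotic to $a\tau^\beta\mathfrak m(\log(1/\tau))$, with $a\ne0$, $\beta\in\mathbb R$ and a monomial $\mathfrak m$.*

*Proof.* By Theorem 2.5, $x^*$ satisfies the hypotheses of Theorem 3.10, and $z^*=S(\cdot,x^*)$ with $S$ continuous and locally subanalytic. Lemmas 3.7 and 3.4(i) give (b). Apply (b) to the coordinates and to the indicator functions of the sets. Compactness then gives (a). □

We now return to error bounds. For a bounded measurable $z$, with $x=\mathcal Hz$, and for $\mu>0$, let
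$$\begin{aligned}\Pi_\mu(s,z)=\max_{v\in P}\Big\{&\langle A(s,x(s),z(s)),z(s)-v\rangle+\Psi(s,x(s),z(s),z(s))\\&-\Psi(s,x(s),z(s),v)-\tfrac1{2\mu}|v-z(s)|^2\Big\}.\end{aligned}$$
Fix $\mu>\lambda>0$. The $\mathcal D$-gap function of [2] is $\mho=\Pi_\mu-\Pi_\lambda$. We put $\mathbf G(z)=\sup_s\mho(s,z)$ and $\|z\|_\infty=\sup_s|z(s)|$. The next estimate follows the standard argument of [21,2]. It does not require $z(s)\in P$.

**Lemma 3.12.** *Under the hypotheses of Theorem 2.5, every bounded measurable $z$ satisfies*
$$c\|z-z^*\|_\infty^2\le\mathbf G(z)\le C\|z-z^*\|_\infty^2.$$

*Proof.* Fix $s$, and let $v_\mu$ be the maximizer in $\Pi_\mu$. Put $d_\mu=v_\mu-z(s)$ and $e(s)=z(s)-S(s,x(s))$. Inserting each maximizer into the other maximum gives
$$\Big(\frac1{2\lambda}-\frac1{2\mu}\Big)|d_\lambda|^2\le\mho(s,z)\le\Big(\frac1{2\lambda}-\frac1{2\mu}\Big)|d_\mu|^2.$$
Test the optimality condition for $v_\mu$ with $S(s,x(s))$, test the inequality for $S(s,x(s))$ with $v_\mu$, and add. This yields
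$$(m_A-c_\Psi)|e(s)|^2+\mu^{-1}|d_\mu|^2\le(L+c_\Psi+\mu^{-1})|d_\mu|\,|e(s)|.$$
The same holds for $\lambda$. Hence $\mho(s,z)$ is comparable to $|e(s)|^2$, uniformly in $s$ and $z$.

The stability noted after Theorem 2.5, applied to (2.1), gives $\|x-x^*\|_\infty\le C\|z-z^*\|_\infty$. Applied to (2.2), it gives $\|x-x^*\|_\infty\le C\|e\|_\infty$. Since $z-z^*=e+S(\cdot,x)-S(\cdot,x^*)$, the norms $\|e\|_\infty$ and $\|z-z^*\|_\infty$ are comparable. □

Let $\mathcal S_N$ be the set of piecewise polynomial maps $\mathbb T\to\mathbb R^n$ with at most $N$ pieces, each of degree at most $N$. The knots are free and continuity is not imposed, so an element has $O(N^2)$ parameters.

**Theorem 3.13.** *Assume the hypotheses of Theorem 2.5. There are $C,C',c>0$, depending on the data and on $\mu,\lambda$, such that every $z_N\in\mathcal S_N$ with $\mathbf G(z_N)\le\inf_{\mathcal S_N}\mathbf G+e^{-N}$ satisfies*
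$$\|z_N-z^*\|_\infty\le C\sqrt{\mathbf G(z_N)}\le C'e^{-cN}.$$

*Proof.* By Lemma 3.12, it suffices to approximate $z^*$ from $\mathcal S_N$ with error $O(e^{-cN})$. We use geometric meshes, as in [7].

By Theorem 3.11(b), each one-sided germ $z^*(t_0\pm\tau)$ has a bounded holomorphic extension to a half-disc $\{\operatorname{Re}\tau>0,\ |\tau|<2\delta\}$. By compactness, finitely many of the corresponding intervals $0\le\tau\le\delta$ cover $\mathbb T$.

On $[2^{-j-1}\delta,2^{-j}\delta]$, the Taylor polynomial of degree $N$ at the midpoint has error $O(3^{-N})$, uniformly in $j$. Use these polynomials for $0\le j<k$. The function $x^*$ is Hölder continuous by (2.2), and so is $z^*$ by Lemma 2.2(b). Hence a constant approximates $z^*$ on $[0,2^{-k}\delta]$ with error $O(e^{-ck})$. The total number of pieces is $O(k)$. Take $k$ to be the integer part of a small fixed multiple of $N$. □

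**Example 3.14.** Consider a spatial discretization of a three-dimensional viscoelastic body with finitely many contact nodes. Let $z$ be the velocity and $u=u_0+\int_0^sz\,dt$ the displacement. The Caputo derivative $D^\gamma u$, $0<\gamma<1$, is a fractional integral of $z$ of order $1-\gamma$. Take
$$A=\mathsf Vz+\mathsf RD^\gamma u+\mathsf Eu+\sum_jp_j\nu_j-f(s),\qquad\Psi=\sum_j\mathsf f_jp_j|\mathsf T_jv|,\qquad p_j=p(\langle\nu_j,u\rangle-g_j).$$
Here $\mathsf V$ is a positive definite viscosity matrix, and $\mathsf R$ and $\mathsf E$ are constant matrices. The vector $\nu_j$ and the matrix $\mathsf T_j$ give the normal and tangential components at node $j$, and $g_j$ is the gap. The load $f$ is continuous and subanalytic. The compliance law $p\ge0$ is Lipschitz and subanalytic, for example the truncated Hertz law $p(r)=\min\{r_+,1\}^{3/2}$.

All hypotheses hold with $c_\Psi=0$, for arbitrary friction coefficients $\mathsf f_j\ge0$. By Theorem 3.11, each node passes only finitely often between separation, stick and slip. The circular Coulomb law is used without polygonal approximation.

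**Remark 3.15.** The following examples show the role of three hypotheses.

(i) *Strong monotonicity.* Identify $\mathbb R^2$ with $\mathbb C$ and let $k\in\mathbb N$. The equation
$$|z|^{1/k}z+(k+1+\mathrm i)\int_0^sz(t)\,dt=1$$
has semialgebraic data. Its leading operator is uniformly monotone with exponent $2+1/k$, which is arbitrarily close to $2$. It has the solution $z(s)=(1-s)^{k+\mathrm i}$ on $[0,1]$, whose real part changes sign infinitely often.

(ii) *Subanalyticity.* For $P=[0,\infty)$, $\Psi=0$ and $A=z-f(s)$, the solution is $f_+$. It switches infinitely often for the $C^\infty$ load $f(s)=e^{-1/s}\sin(1/s)$.

(iii) *Finite dimension.* Take the same problem on the positive cone of the space of square-summable sequences, with $f_j(s)=2^{-j}(s-s_j)$ and $(s_j)$ dense in $\mathbb T$. The load is affine, but the switching times are dense.

## 4. Conclusions

We have shown that finite-dimensional strongly monotone variational inequalities with subanalytic data and fractional memory have no Zeno solutions, under the usual Lipschitz and smallness conditions (Theorem 3.11). Their solutions are analytic between finitely many times, with leading terms of power-logarithmic type at those times. As a result, the $\mathcal D$-gap error bound can be made of order $e^{-cN}$ with $O(N^2)$ parameters (Theorem 3.13).

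The proofs give no explicit bound on the number of switchings or on the constants. Theorem 3.13 also provides no algorithm for finding the free knots. These questions remain open here, as does the regularity in time of the spatially continuous contact problem.
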